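\documentclass{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\title{\textbf{An exact oracle inequality in prediction\\ for the PLS estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

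\begin{document}
\maketitle

\begin{abstract}
We study the prediction error of Partial Least Squares (PLS) in the linear model $Y=X\beta+\varepsilon$. Castelli, Gannaz and Marteau bound this error by twice the bias of the population Krylov space of dimension $K$, plus a variance term driven by condition numbers. They need Gaussian noise, and either a signal-to-noise condition or a Ridge step. We show that ordinary PLS, with a number of components chosen by an explicit penalty, attains the same bias with leading constant one, for all $K$ at once. The variance term reduces to an effective dimension of the design. Nothing is assumed on $X$ or $\beta$. The underlying inequality is deterministic, so it covers dependent and heavy-tailed noise. For every design, a lower bound shows that no rule for choosing the number of components improves the order of the variance term. We also prove an out-of-sample version for random designs, again with leading constant one, which requires neither a linear model nor the noise level.
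\end{abstract}

\textbf{\textit{Keywords}}: \textit{Partial least squares; Krylov spaces; oracle inequality; effective dimension}

\section{Introduction}

Consider $n$ observations $(X_i,Y_i)\in\RR^p\times\RR$ that satisfy
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,
\end{equation}
where $X\in\RR^{n\times p}$ has rows $X_i^T$, the parameter $\beta\in\RR^p$ is unknown and $\varepsilon\in\RR^n$ is a noise vector. The dimension $p$ may exceed $n$. The reference case is $\varepsilon\sim\mathcal N_n(0,\tau^2I_n)$, but our main result does not involve the distribution of $\varepsilon$.

Partial Least Squares (PLS) performs least squares on a Krylov space built from $X$ and $Y$. Applied to the noiseless response $X\beta$ with $K$ components, it leaves an error $B_K$, which we call the Krylov bias. The question addressed here is how much the noise adds to $B_K$. It is delicate because the space on which $Y$ is projected depends on $Y$, in an unstable way.

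\citet{CF19} gave asymptotic answers for random designs when the bias vanishes. \citet{BGL14} used orthogonal polynomials to obtain a bound at low noise. The closest work is that of \citet{CGM24}. For Gaussian noise, and when each Krylov component carries enough signal, their Theorem 3.1 bounds the prediction error with $K$ components by $2B_K$ plus a variance term. That term contains the traces of $\Sigma,\dots,\Sigma^{2K}$, where $\Sigma=X^TX/n$, and two condition numbers of the Krylov basis, one of them to the fourth power. Their Theorem 4.1 trades the signal condition for a Ridge step. The 2026 revision of their paper keeps this structure. Condition numbers of Krylov spaces also govern the results of \citet{FK23} and \citet{C26}. A second line of work treats PLS as the conjugate gradient method and uses other benchmarks, namely smoothness classes or gradient flow \citep{N86,H95,BK16,HR25,HRS25}.

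We prove that the PLS estimator with a suitably chosen number $\hat k$ of components satisfies, in the Gaussian case and with probability at least $1-\delta$,
\begin{equation}\label{eq:intro}
\frac1n\|X\hat\beta_{\hat k}-X\beta\|^2\le\min_K\Big\{B_K+C\,\frac{\tau^2}{n}\Big(\sum_i\min(1,\ell_K\lambda_i)+\ln\frac1\delta\Big)\Big\}.
\end{equation}
Here $C$ is a numerical constant, the $\lambda_i$ are the eigenvalues of $\Sigma$, and $\ell_K$ is the first Krylov coordinate of the noiseless solution. The inequality is exact, in the sense that the factor in front of $B_K$ is one. Its proof makes no attempt to show that the empirical and population Krylov spaces are close. It compares residuals through a quadrature formula.

Section \ref{s:pls} defines the estimator. Section \ref{s:main} states the upper and lower bounds for a fixed design and compares them with earlier work. Section \ref{s:random} treats random designs, and Section \ref{s:examples} works out two examples. The proofs occupy Appendices \ref{s:tech}, \ref{s:proof} and \ref{s:proofrandom}.

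We use the following notation. Outside Section \ref{s:random} and Appendix \ref{s:proofrandom}, the design is deterministic. We set $\hat\sigma=X^TY/n$ and $\sigma=\Sigma\beta$. The column space of a matrix $A$ is $[A]$, and $\|\cdot\|$ is the Euclidean or the operator norm. We fix a singular value decomposition $X=\sqrt n\sum_{i=1}^d\sqrt{\lambda_i}\,u_iv_i^T$ with $\lambda_1\ge\dots\ge\lambda_d>0$, and put
\[
y_i=\frac{u_i^TY}{\sqrt n},\qquad g_i=\frac{u_i^TX\beta}{\sqrt n},\qquad \xi_i=\frac{u_i^T\varepsilon}{\sqrt n},
\qquad\text{so that}\quad y_i=g_i+\xi_i .
\]

\section{The PLS estimator}\label{s:pls}

\subsection{Krylov representation}

Let $\hat G_k=(\hat\sigma,\Sigma\hat\sigma,\dots,\Sigma^{k-1}\hat\sigma)$ and $\hat\Theta_k=\hat G_k^T\Sigma\hat G_k$. By \citet{He90}, the PLS estimator with $k$ components is
\[
\hat\beta_k=\argmin_{v\in[\hat G_k]}\|Y-Xv\|^2=\hat G_k\hat\Lambda_k,\qquad
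\hat\Lambda_k=\hat\Theta_k^{-1}\hat G_k^T\hat\sigma .
\]
The index $k$ runs up to the largest integer $m$ such that $\hat\Theta_m$ is invertible. At that point the algorithm has reached a least squares solution.

Replacing $\hat\sigma$ by $\sigma$ gives the population quantities $G_K$, $\Theta_K$ and $\Lambda_K$, for $K$ up to some $\bar m$. The Krylov bias is
\[
B_K=\frac1n\inf_{v\in[G_K]}\|X(\beta-v)\|^2 .
\]
Nothing is lost by taking $K\le\bar m$, since $B_{\bar m}=0$ and the Krylov spaces stop growing there. We single out the first Krylov coordinates
\[
\hat\ell_k=(\hat\Lambda_k)_1,\qquad \ell_K=(\Lambda_K)_1,
\]
which are positive (see Section \ref{s:poly}). We also allow zero components, with $\hat\beta_0=0$, $\hat\ell_0=\ell_0=0$ and $B_0=\|X\beta\|^2/n$.

\subsection{Regularization by the number of components}

For $t\ge0$, define
\begin{equation}\label{eq:NW}
N(t)=\sum_{i=1}^d\min(1,t\lambda_i),\qquad W(t)=\sum_{i=1}^d\min(1,t\lambda_i)\,\xi_i^2 .
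\end{equation}
Up to a factor two, $N(t)$ is the effective dimension $\Tr\big(\Sigma(\Sigma+I_p/t)^{-1}\big)$ of Ridge regression \citep{CDV07}. The function $N$ is concave and $N(t)\le\min(d,\,t\Tr(\Sigma))$. The quantity $W(t)$ measures the noise at the same scale. For white noise its mean is $\tau^2N(t)/n$.

We call \emph{penalty} any concave nondecreasing function $\pen:[0,\infty)\to[0,\infty)$. It may depend on the data. Given a penalty, we select
\begin{equation}\label{eq:rule}
\hat k\in\argmin_{0\le k\le m}\Big\{\frac1n\|Y-X\hat\beta_k\|^2+\pen(\hat\ell_k)\Big\}.
\end{equation}
This is penalized model selection in the sense of \citet{BM01}, with complexity measured by $\hat\ell_k$ in place of $k$. The output $\hat\beta_{\hat k}$ is an ordinary PLS estimator.

\section{Theoretical results}\label{s:main}

\subsection{Non-asymptotic analysis}

Our main result holds for each realization of the noise.

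\begin{theorem}\label{th:main}
Let $X$, $\beta$ and $\varepsilon$ in \eqref{eq:model} be arbitrary. If the penalty satisfies $\pen(t)\ge96\,W(t)$ for all $t\ge0$, then
\[
\frac1n\|X\hat\beta_{\hat k}-X\beta\|^2\le\min_{0\le K\le\bar m}\Big\{B_K+\frac{15}{2}\pen(\ell_K)\Big\}.
\]
\end{theorem}

The distribution of the noise is needed only to find an upper envelope of $W$.

\begin{corollary}\label{cor:noise}
Let $\delta\in(0,1)$. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] $\EE e^{v^T\varepsilon}\le e^{\tau^2\|v\|^2/2}$ for all $v\in\RR^n$, as is the case for $\mathcal N_n(0,\tau^2I_n)$. Set $x_\delta=\ln(1/\delta)$.
\item[(ii)] The $\varepsilon_i$ are independent and centered, with $\EE\varepsilon_i^4\le\tau^4$. Set $x_\delta=2/\delta$.
\end{itemize}
Take $\pen(t)=400\,\frac{\tau^2}{n}(N(t)+x_\delta)$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:gauss}
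\frac1n\|X\hat\beta_{\hat k}-X\beta\|^2\le\min_{0\le K\le\bar m}\Big\{B_K+3000\,\frac{\tau^2}{n}\big(N(\ell_K)+x_\delta\big)\Big\}.
\end{equation}
Suppose now only that $\EE[\varepsilon\varepsilon^T]\preceq\tau^2I_n$, and take $\pen(t)=96\,\frac{\tau^2}{n\delta}\,t\Tr(\Sigma)$. Then, with probability at least $1-\delta$, the error is at most $\min_K\big\{B_K+720\,\frac{\tau^2}{n\delta}\,\ell_K\Tr(\Sigma)\big\}$.
\end{corollary}

The next result shows, design by design, that $N(\ell_K)$ cannot be replaced by a quantity of smaller order. It applies to every way of choosing the number of components, even one that knows $\beta$.

\begin{proposition}\label{prop:lower}
Let $\varepsilon\sim\mathcal N_n(0,\tau^2I_n)$. For every design $X$ and every positive eigenvalue $\theta$ of $\Sigma$, there is a $\beta$ with $B_1=0$ and $\ell_1=1/\theta$ such that, with probability at least $1/2$,
\[
\min_{0\le k\le m}\frac1n\|X\hat\beta_k-X\beta\|^2\ge\frac{1}{4000}\,\frac{\tau^2}{n}\,N(\ell_1).
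\]
\end{proposition}

These three statements are proved in Appendix \ref{s:proof}. Section \ref{s:precise} gives a more general form of Theorem \ref{th:main}.

\subsection{Discussion}\label{s:discussion}

Fix $K\ge1$, and let $D=\diag(\Theta_K)$ and $R=D^{-1/2}\Theta_KD^{-1/2}$. Theorem 3.1 of \citet{CGM24} assumes Gaussian noise, the invertibility of $R$ (that is, $K\le\bar m$), and their Assumption A.2:
\[
\sigma^T\Sigma^{2i-1}\sigma\ge128\,\|R^{-1}\|\ln(6K/\delta)\,\frac{\tau^2}{n}\,K\lambda_1^i\Tr(\Sigma^i),\qquad i=1,\dots,K.
\]
It bounds the error of $\hat\beta_K$, with probability $1-\delta$, by
\begin{equation}\label{eq:CGM}
2B_K+D_{\delta,R}\frac{\tau^2}{n}\max\bigg(\Cond(D)\|\Lambda_K\|^2\sum_{i=1}^K\Tr(\Sigma^{2i}),\ 
\Big(\Cond(D)\|\Lambda_K\|^2\sum_{i=1}^K\Tr(\Sigma^i)^2\Big)^{1/2}\bigg).
\end{equation}
The constant in their 2024 proof satisfies $D_{\delta,R}\ge78\,(7+2\ln(1/\delta))^2\Cond(R)^4$. On the other hand,
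\[
1\le N(\ell_K)\le\ell_K\Tr(\Sigma)\le\|\Lambda_K\|\Tr(\Sigma),
\]
where the first inequality is shown in Section \ref{s:poly}. So $N(\ell_K)$ is at most the second entry of the maximum. Since $78(7+2x)^2\ge3000(1+x)$ for all $x$, \emph{the bound \eqref{eq:gauss} never exceeds \eqref{eq:CGM} in the Gaussian case, constants included}. Assumption A.2, the factor $2$, both condition numbers and the traces of the higher powers of $\Sigma$ have all disappeared, and the best $K$ is reached without being known.

There is one difference in the other direction. Our bound concerns $\hat\beta_{\hat k}$, and $\hat k$ may be larger than the $K$ of the benchmark. This cannot be avoided: Section \ref{s:free} shows that no estimator with values in $[\hat G_K]$ obeys such a bound, even under Assumption A.2.

Our proof builds on the conjugate gradient literature. There, $\hat\ell_k$ appears as the absolute slope at zero of the residual polynomial, and its role as a regularization parameter is classical \citep{N86,H95}. From \citet{HR25} we take the interpolation between consecutive residual polynomials and the noise functional $W$. Their Lemma 5.6 bounds the error of an interpolated iterate, chosen with knowledge of $\beta$, by a constant multiple of
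\[
\inf_{t>0}\Big\{\frac1n\|Xe^{-t\Sigma/2}\beta\|^2+W(t)\Big\}.
\]
The first term is the bias of gradient flow, which stays positive when $B_K=0$. If $\beta$ is an eigenvector whose norm grows, this bound slowly deteriorates to the error of least squares, whereas ours does not move. Their data-driven rule is sequential, unlike \eqref{eq:rule}, and pays an extra term $\tau^2\sqrt d/n$ under Gaussian noise. Section \ref{s:precise} shows that $\hat\beta_{\hat k}$ also competes with gradient flow, without that term.

Two steps are new. Lemma \ref{lem:key} inserts an arbitrary polynomial with positive zeros into Nemirovskii's bound on the residual, which brings in the Krylov bias. Then the gain in bias obtained by running slightly past the scale $\ell_K$ is used to absorb all cross terms, which gives the leading constant one.

\section{Estimation with a random design}\label{s:random}

We now assume that the $(X_i,Y_i)$ are independent copies of a pair $(X_0,Y_0)$. No linear model is assumed. A vector $v$ is judged by its risk on a new observation,
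\[
\Risk(v)=\EE(Y_0-X_0^Tv)^2 .
\]
Let $\Gamma=\EE[X_0X_0^T]$ and $\gamma=\EE[X_0Y_0]$. The population PLS solution $\beta_K^\star$ minimizes $\Risk$ over the span of $\gamma,\Gamma\gamma,\dots,\Gamma^{K-1}\gamma$. Here $K\le m^\star$, the largest number of these vectors that are linearly independent. Let $\ell_K^\star$ be the coordinate of $\beta^\star_K$ on $\gamma$, with $\beta_0^\star=0$ and $\ell_0^\star=0$. Let $N^\star$ be defined as in \eqref{eq:NW} from the eigenvalues of $\Gamma$. The symbols $\Sigma$, $\hat\sigma$ and $N$ keep their empirical meaning.

\textbf{Assumption S.} \textit{For some $\kappa>0$, every linear form $Z$ of $(X_0,Y_0)$ has sub-Gaussian norm $\|Z\|_{\psi_2}\le\kappa(\EE Z^2)^{1/2}$.}

\begin{theorem}\label{th:random}
Under Assumption S, there is a constant $A_\kappa$, depending only on $\kappa$, with the following property. Let $\delta\in(0,1)$, $n\ge A_\kappa\ln(4/\delta)$ and $A\ge A_\kappa$. In \eqref{eq:rule}, take
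\[
\pen(t)=A\,\frac{\|Y\|^2}{n}\cdot\frac{N(t)+\ln(4/\delta)}{n}.
\]
Then, with probability at least $1-\delta$,
\[
\Risk(\hat\beta_{\hat k})\le\min_{0\le K\le m^\star}\Big\{\Risk(\beta_K^\star)+300A\;\EE[Y_0^2]\;\frac{N^\star(\ell_K^\star)+\ln(4/\delta)}{n}\Big\}.
\]
\end{theorem}

The proof is in Appendix \ref{s:proofrandom}. Thus PLS matches population PLS at the rate $1/n$, even when the latter is far from the best linear predictor. The constants do not depend on $K$, $p$ or $\Gamma$. The noise level need not be known, but the remainder scales with $\EE[Y_0^2]$ in place of the noise variance. The two are comparable when the signal-to-noise ratio is bounded.

In the setting of \citet{CF19}, the Krylov space of dimension $K=m^\star$ is invariant under $\Gamma$ and contains the regression vector. Let $\theta_1,\dots,\theta_K$ be the eigenvalues of $\Gamma$ on this space, and $\Gamma_0$ the restriction of $\Gamma$ to its orthogonal complement. Then $\ell^\star_K=\sum_j1/\theta_j$, and the excess risk is at most a constant times
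\[
\frac{\EE[Y_0^2]}{n}\Big(K+\Tr(\Gamma_0)\sum_{j=1}^K\frac1{\theta_j}+\ln\frac4\delta\Big).
\]
This holds at finite $n$ and for any $K$, with no condition on the gaps or ratios between the $\theta_j$. A different $1/n$ guarantee was recently obtained by \citet{LGH26}. It concerns another estimator, fitted by leave-one-out, and compares it with the best vector of the \emph{sample} Krylov space when $p$ and $n$ are proportional and the Krylov basis is well conditioned.

\section{Two examples}\label{s:examples}

\subsection{Effect of close eigenvalues}

Scenario 1a of \citet{CGM24} has $\Sigma=\diag(6.1,\,6,\,0.5,\,0.5,\,0.5)$, $K=2$, and $\beta$ proportional to $(1,1,0,0,0)^T$. The two Krylov vectors are almost collinear:
\[
\det R=\frac{\lambda_1^3\lambda_2^3(\lambda_1-\lambda_2)^2}{(\lambda_1^3+\lambda_2^3)(\lambda_1^5+\lambda_2^5)}\approx6.8\cdot10^{-5}.
\]
Hence $\Cond(R)\approx5.9\cdot10^4$, and the factor $\Cond(R)^4$ in \eqref{eq:CGM} exceeds $10^{18}$. In \eqref{eq:gauss} we have $B_2=0$, $\ell_2=1/6.1+1/6$ and $N(\ell_2)<2.5$, whatever the size of $\beta$.

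\subsection{Effect of fixing the number of components}\label{s:free}

Take Gaussian noise, $\Sigma=\diag(1,1/M)$, $g_1=0$ and $g_2=M^2\tau/\sqrt n$, with $M$ large. Then $B_1=0$, $\ell_1=M$ and $N(\ell_1)=2$, so the right-hand side of \eqref{eq:gauss} stays bounded as $M\to\infty$. Assumption A.2 holds with $K=1$, because $\sigma^T\Sigma\sigma=M^2\tau^2/n$. However, every $v\in[\hat G_1]$ gives a fit whose coordinates are proportional to $(y_1,y_2/M)$. Therefore, almost surely as $M\to\infty$,
\[
\inf_{v\in[\hat G_1]}\frac1n\|Xv-X\beta\|^2=\frac{g_2^2\,y_1^2}{y_1^2+y_2^2/M^2}\sim M^2\xi_1^2 .
\]
This applies to $\hat\beta_1$ and to its Ridge version in \citet{CGM24}. Their actual errors thus exceed that of $\hat\beta_{\hat k}$ by an unbounded factor.

\section{Conclusion}

When the number of components is chosen by \eqref{eq:rule}, the cost of the noise for PLS depends on the population Krylov space only through the single number $\ell_K$. This holds in sample under weak moment conditions on the noise, and out of sample for sub-Gaussian data.

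The numerical constants have not been optimized and are not recommended values for practice. The lower bound concerns PLS, and other estimators may do better on particular designs. We have not determined to what extent the factor $\EE[Y_0^2]$ in Theorem \ref{th:random} can be reduced when the noise is small.

\appendix

\section{Preliminary technical results}\label{s:tech}

\subsection{Residual polynomials}\label{s:poly}

Let $\mu$ be the measure with mass $y_i^2$ at each $\lambda_i$, and let $r_k(\lambda)=1-\sum_{j=1}^k(\hat\Lambda_k)_j\lambda^j$. The entries of $\hat\Theta_k$ are $\int\lambda^{i+j}d\mu$, so $m$ is the number of atoms of $\mu$. The coordinates of $X\hat\beta_k/\sqrt n$ on the $u_i$ are $(1-r_k(\lambda_i))y_i$. Hence
\begin{equation}\label{eq:coord}
\frac1n\|X\hat\beta_k-X\beta\|^2=\sum_i\big(\xi_i-r_k(\lambda_i)y_i\big)^2,\qquad
\frac1n\|Y-X\hat\beta_k\|^2=\int r_k^2\,d\mu+c_Y,
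\end{equation}
where $c_Y$ does not depend on $k$. The polynomial $r_k$ minimizes $\int r^2d\mu$ over polynomials of degree at most $k$ with $r(0)=1$. The normal equations give
\begin{equation}\label{eq:orth}
\int\lambda^jr_k\,d\mu=0\quad(1\le j\le k),\qquad\text{and so}\qquad\int r_k^2\,d\mu=\int r_k\,d\mu .
\end{equation}
Thus the $r_k$ are the orthogonal polynomials of $\lambda\,d\mu(\lambda)$, and $r_m$ vanishes at the atoms. We use the following classical facts \citep[Section 3.3]{S75}. The polynomial $r_k$ has $k$ simple zeros, which lie in $(0,\lambda_1]$. For $k<m$, the zeros of $r_k$ strictly interlace those of $r_{k+1}$. In particular, $\hat\ell_k=-r_k'(0)$ is the sum of the reciprocals of the zeros of $r_k$.

For $\ell\ge0$, let $\mathcal P(\ell)$ be the set of finite products $\prod_j(1-a_j\lambda)$ with $a_j\ge0$ and $\sum_ja_j=\ell$. We have just seen that $r_k\in\mathcal P(\hat\ell_k)$. The same reasoning with $g_i$ in place of $y_i$ gives a polynomial $\bar r_K$ such that
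\begin{equation}\label{eq:pop}
\bar r_K\in\mathcal P(\ell_K),\qquad B_K=\sum_i\bar r_K(\lambda_i)^2g_i^2 .
\end{equation}
For $K\ge1$ it also gives $\ell_K\ge1/\lambda_1$, so that $N(\ell_K)\ge1$.

Every $r\in\mathcal P(\ell)$ satisfies, for $\lambda\ge0$ and $\zeta\in\mathbb C$,
\begin{equation}\label{eq:elem}
1-\ell\lambda\le r(\lambda)\le1\ \text{ if }\ell\lambda\le1,\qquad r(\lambda)^2\le e^{\ell\lambda},\qquad|r(\zeta)|\le e^{\ell|\zeta|}.
\end{equation}
The second bound follows from $(1-u)^2\le e^u$ for $u\ge0$. The other two are immediate.

\subsection{An upper bound on the residual}

For $\bar r\in\mathcal P(\ell)$ and $t\ge2\ell$, set
\[
\Phi_t(\lambda)=\bar r(\lambda)^2e^{-(t-2\ell)\lambda}.
\]
The next lemma says that once $\hat\ell_k$ has passed $2\ell$, PLS fits the data at least as well as a damped version of $\bar r$. No relation between the degrees is needed. The case $\bar r=1$, $\alpha=1$ follows from \citet{N86}; see Proposition 4.6 and Lemma 4.7 of \citet{HR25}. The proof uses a Gauss--Radau formula and a one-sided polynomial bound, in the manner of the Chebyshev--Markov--Stieltjes inequalities.

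\begin{lemma}\label{lem:key}
Let $\bar r\in\mathcal P(\ell)$, $0\le k<m$ and $\alpha\in(0,1]$. If $t=(1-\alpha)\hat\ell_k+\alpha\hat\ell_{k+1}$ satisfies $t>2\ell$, then
\[
(1-\alpha)\int r_k^2\,d\mu+\alpha\int r_{k+1}^2\,d\mu\le\int\Phi_t\,d\mu .
\]
\end{lemma}

\begin{proof}
Put $r=(1-\alpha)r_k+\alpha r_{k+1}$. By \eqref{eq:orth}, the left-hand side equals $\int r\,d\mu$.

The polynomial $r$ has $k+1$ simple positive zeros $x_1<\dots<x_{k+1}$. This is known for $\alpha=1$. For $\alpha<1$, interlacing shows that $r$ has sign $(-1)^{j-1}$ at the $j$th zero of $r_{k+1}$, and it has sign $(-1)^{k+1}$ near $+\infty$. Hence $r=\prod_j(1-a_j\lambda)$ with $a_j=1/x_j$ and $\sum_ja_j=t$.

\emph{Step 1: a quadrature formula.} Let $F$ be a polynomial of degree at most $2k+1$. Write $F=\lambda r\,P+F_0$ with $\deg P\le k-1$ and $\deg F_0\le k+1$. By \eqref{eq:orth}, $\int\lambda rP\,d\mu=0$. The polynomial $F_0$ interpolates $F$ at $0,x_1,\dots,x_{k+1}$, and the Lagrange polynomial of the node $0$ is $r$. Therefore
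\[
\int F\,d\mu=F(0)\int r\,d\mu+\sum_{j=1}^{k+1}\omega_jF(x_j),
\]
with weights $\omega_j$ that do not depend on $F$. The choice $F=\lambda\,r^2/(1-a_j\lambda)^2$ shows that $\omega_j\ge0$. Consequently,
\begin{equation}\label{eq:quad}
\int r\,d\mu\le\int F\,d\mu\qquad\text{if }\deg F\le2k+1,\quad F(0)=1,\quad F(x_j)\ge0\text{ for all }j.
\end{equation}

\emph{Step 2: the choice of $F$.} Write $\bar r=\prod_j(1-\bar a_j\lambda)$ with $\bar a_1\ge\bar a_2\ge\cdots$. Pad the sequences $(a_j)$ and $(\bar a_j)$ with zeros to a common length $q$, so that $a_q=\bar a_q=0$. Let
\[
S_0=0,\qquad S_j=\sum_{i\le j}(a_i-2\bar a_i),
\]
and let $J$ minimize $S_j$ over $0\le j\le q$. Then $S_J\le0$. For $j\ge k+1$ we have $S_j\ge t-2\ell>0$, so $J\le k$. Define
\[
F(\lambda)=\prod_{j\le J}(1-\bar a_j\lambda)^2\;(1-a_{J+1}\lambda)\prod_{j\ge J+2}(1-a_j\lambda)^2 .
\]
Its degree is at most $2J+1+2(k-J)=2k+1$, and $F(0)=1$. It is nonnegative on $[0,x_{J+1}]$ and vanishes at $x_j$ for $j>J$. So \eqref{eq:quad} applies, and it remains to prove that $F\le\Phi_t$ on $[0,\infty)$.

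\emph{Step 3: the pointwise bound.} For $\lambda\ge x_{J+1}$ we have $F(\lambda)\le0$. Let $0\le\lambda<x_{J+1}$. Since $S_{J+1}\ge S_J$, we have $2\bar a_j\le2\bar a_{J+1}\le a_{J+1}$ for $j>J$. The numbers $h_j=(1-2\bar a_j\lambda)^{-1}$, $j>J$, are thus positive and nonincreasing, with $h_q=1$. The inequality $\ln(1+u)\le u$ gives
\[
\sum_{j>J}\ln\frac{1-a_j\lambda}{1-2\bar a_j\lambda}\le-\lambda\sum_{j>J}(a_j-2\bar a_j)h_j .
\]
Summation by parts and the minimality of $S_J$ give
\[
\sum_{j>J}(a_j-2\bar a_j)h_j=\sum_{j=J+1}^{q-1}(S_j-S_J)(h_j-h_{j+1})+S_q-S_J\ge S_q=t-2\ell .
\]
Since $0<1-2\bar a_j\lambda\le(1-\bar a_j\lambda)^2$ for $j>J$, we obtain
\[
\prod_{j>J}(1-a_j\lambda)\le e^{-(t-2\ell)\lambda}\prod_{j>J}(1-\bar a_j\lambda)^2 .
\]
The factors on the left lie in $[0,1]$, so squaring some of them can only decrease the product. Hence $F(\lambda)\le\Phi_t(\lambda)$.
\end{proof}

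\subsection{Consequences for the selected estimator}

From now on we write $\hat\beta=\hat\beta_{\hat k}$, $\hat r=r_{\hat k}$ and $\hat\ell=\hat\ell_{\hat k}$.

\begin{lemma}\label{lem:rule}
Let $\bar r\in\mathcal P(\ell)$, let $t_0=c\,\ell$ for some $c>2$, and let $t=\max(t_0,\hat\ell)$. For every penalty,
\begin{align}
\int\hat r^2\,d\mu&\le\int\Phi_t\,d\mu+\pen(t_0),\label{eq:I}\\
\int\hat r^2\,d\mu&\le\int\Phi_{t_0}\,d\mu+2\pen(t_0)-\pen(t).\label{eq:II}
\end{align}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:crit}
\int\hat r^2\,d\mu+\pen(\hat\ell)\le\int\Phi_{t_0}\,d\mu+\pen(t_0).
\end{equation}
By \eqref{eq:coord}, the left-hand side is the minimum over $k$ of $\int r_k^2d\mu+\pen(\hat\ell_k)$. If $\ell=0$, then $\Phi_{t_0}=1$ and we take $k=0$. If $\hat\ell_m<t_0$, we take $k=m$, for which the integral vanishes. In the remaining case, there are $k<m$ and $\alpha\in(0,1]$ with $t_0=(1-\alpha)\hat\ell_k+\alpha\hat\ell_{k+1}$. The minimum is at most the corresponding weighted average of the values at $k$ and $k+1$. Lemma \ref{lem:key} and the concavity of the penalty then give \eqref{eq:crit}.

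If $\hat\ell\le t_0$, then $t=t_0$ and both claims follow from \eqref{eq:crit}. If $\hat\ell>t_0$, then \eqref{eq:II} follows from \eqref{eq:crit}, and \eqref{eq:I} follows from Lemma \ref{lem:key} with $k=\hat k-1$ and $\alpha=1$.
\end{proof}

\section{Proof of Theorem \ref{th:main} and related results}\label{s:proof}

Fix $\bar r\in\mathcal P(\ell)$. Set $t_0=6\ell$, $t=\max(t_0,\hat\ell)$ and $s(\lambda)=\min(1,|\bar r(\lambda)|)$. By \eqref{eq:elem}, $\bar r^2e^{-\ell\lambda}\le s^2$. As $t-3\ell\ge t/2$, it follows that $\Phi_t\le s^2e^{-t\lambda/2}$ and $\Phi_{t_0}\le s^2$. Adding \eqref{eq:I} to one eighth of \eqref{eq:II} yields
\begin{equation}\label{eq:combined}
0\le\int\Big[s^2\Big(e^{-t\lambda/2}+\frac18\Big)-\frac98\,\hat r^2\Big]d\mu+\frac54\pen(t_0)-\frac18\pen(t).
\end{equation}
We add this nonnegative quantity to the prediction error and bound the sum one coordinate at a time.

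\subsection{Bound on one coordinate}

\begin{lemma}\label{lem:coord}
Let $\lambda\ge0$, $z=t\lambda$, $s=s(\lambda)$ and $r=\hat r(\lambda)$. For all real $y$ and $\xi$,
\[
(\xi-ry)^2+\Big[s^2\Big(e^{-z/2}+\frac18\Big)-\frac98r^2\Big]y^2\le s^2(y-\xi)^2+12\min(1,z)\,\xi^2 .
\]
\end{lemma}

\begin{proof}
The left-hand side minus $s^2(y-\xi)^2$ equals
\[
-Qy^2+2(s^2-r)y\xi+(1-s^2)\xi^2,\qquad Q=s^2\Big(\frac78-e^{-z/2}\Big)+\frac{r^2}{8}.
\]
If $Q\ge0$ and $(s^2-r)^2\le QM$ for some $M\ge0$, this is at most $(M+1-s^2)\xi^2$.

\emph{Case $z\le1$.} Since $\hat\ell\le t$ and $\ell\le t/6$, \eqref{eq:elem} gives $1-z\le r\le1$ and $1-z/3\le s^2\le1$. In particular $|s^2-r|\le z$ and $r^2\ge s^2(1-z)^2$. Using $e^{-z/2}\le1-z/2+z^2/8$, we get
\[
Q\ge s^2\Big(-\frac18+\frac z2-\frac{z^2}{8}+\frac{(1-z)^2}{8}\Big)=\frac{s^2z}{4}\ge\frac z6 .
\]
We may take $M=6z$, and then $M+1-s^2\le7z$.

\emph{Case $z>1$.} Since $e^{-1/2}\le5/8$, we have $Q\ge s^2/4+r^2/8$. By the Cauchy--Schwarz inequality, $(s^2-r)^2\le(s^2/4+r^2/8)(4s^2+8)$. We may take $M=4s^2+8$, and then $M+1-s^2\le12$.
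\end{proof}

\subsection{End of the proof}

Add \eqref{eq:combined} to the first identity in \eqref{eq:coord} and apply Lemma \ref{lem:coord} to each coordinate. Since $y_i-\xi_i=g_i$,
\begin{equation}\label{eq:final}
\frac1n\|X\hat\beta-X\beta\|^2\le\sum_is(\lambda_i)^2g_i^2+\frac54\pen(6\ell)+12W(t)-\frac18\pen(t).
\end{equation}
By assumption, the last two terms have a nonpositive sum. A nonnegative concave function satisfies $\pen(6\ell)\le6\pen(\ell)$. For $\bar r=\bar r_K$, the first term is at most $B_K$ by \eqref{eq:pop}. This proves Theorem \ref{th:main}.\qed

\subsection{A more precise result}\label{s:precise}

Inequality \eqref{eq:final} holds for every $\bar r\in\mathcal P(\ell)$, so we have proved the following.

\begin{theorem}
Under the condition of Theorem \ref{th:main},
\[
\frac1n\|X\hat\beta_{\hat k}-X\beta\|^2\le\inf_{\ell\ge0}\ \inf_{\bar r\in\mathcal P(\ell)}\Big\{\sum_i\min\big(1,\bar r(\lambda_i)^2\big)g_i^2+\frac54\pen(6\ell)\Big\}.
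\]
\end{theorem}

The elements of $\mathcal P(\ell)$ are the residual polynomials of gradient descent with arbitrary nonnegative steps of sum $\ell$. Taking $\bar r=(1-\ell\lambda/j)^j$ and letting $j\to\infty$ turns the first term into the gradient flow bias $\|Xe^{-\ell\Sigma}\beta\|^2/n$.

\subsection{Proof of Corollary \ref{cor:noise}}

Let $Z_j=\frac{n}{\tau^2}\sum_{i\le\min(j,d)}\xi_i^2$. We claim that in cases (i) and (ii), with probability at least $1-\delta$,
\begin{equation}\label{eq:Zj}
Z_j\le\tfrac{25}{6}(j+x_\delta)\qquad\text{for all }j\ge1.
\end{equation}

In case (i), let $j\le d$ and let $\zeta\sim\mathcal N_j(0,I_j)$ be independent of $\varepsilon$. Then
\[
\EE e^{Z_j/4}=\EE\exp\Big(\frac{1}{\sqrt2\,\tau}\sum_{i\le j}\zeta_i\,u_i^T\varepsilon\Big)\le\EE e^{\|\zeta\|^2/4}=2^{j/2}.
\]
So $\PP(Z_j>6j\ln2+4x_\delta)\le2^{-j}\delta$. A union bound gives \eqref{eq:Zj}, since $6\ln2<25/6$.

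In case (ii), $\tau^2Z_j=\varepsilon^T\Pi\varepsilon$ for an orthogonal projection $\Pi$ of rank at most $j$. Hence $\EE Z_j\le j$, and
\[
\tau^4\Var(Z_j)=\sum_a\Pi_{aa}^2\Var(\varepsilon_a^2)+2\sum_{a\ne b}\Pi_{ab}^2\,\EE\varepsilon_a^2\,\EE\varepsilon_b^2\le2\tau^4j .
\]
Let $u=8/\delta$. By Chebyshev's inequality, splitting the sum at $2^l=u$,
\[
\sum_{l\ge0}\PP(Z_{2^l}>2^{l+1}+u)\le\sum_{l\ge0}\frac{2^{l+1}}{(2^l+u)^2}\le\frac8u=\delta .
\]
Outside these events, monotonicity gives $Z_j\le4j+u=4(j+x_\delta)$ for all $j$. This proves the claim.

Now put $w_i=\min(1,t\lambda_i)$ and $w_{d+1}=0$. The sequence $(w_i)$ is nonincreasing, so on the event \eqref{eq:Zj}, for every $t$,
\[
\frac{n}{\tau^2}W(t)=\sum_{j=1}^d(w_j-w_{j+1})Z_j\le\frac{25}{6}\big(N(t)+x_\delta\big).
\]
Thus $\pen\ge96W$, and Theorem \ref{th:main} gives \eqref{eq:gauss}. For the last statement, use $W(t)\le t\sum_i\lambda_i\xi_i^2$. The sum has mean at most $\tau^2\Tr(\Sigma)/n$, and Markov's inequality concludes.\qed

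\subsection{Proof of Proposition \ref{prop:lower}}

By rescaling we may assume $\tau^2/n=1$. Let $\lambda_j=\theta$, $w_i=\min(1,\lambda_i/\theta)$ and $N=\sum_iw_i$. Choose $\beta$ proportional to $v_j$, with $g_j=\sqrt{N/1000}$. Then $\bar r_1=1-\lambda/\theta$, so $B_1=0$, $\ell_1=1/\theta$ and $N(\ell_1)=N$. Put $Z=\sum_iw_iy_i^2$.

Suppose that some $\hat\beta_k$ has error less than $g_j^2/4$. Then $k\ge1$, and the vector $\hat y$ with coordinates $(1-r_k(\lambda_i))y_i$ satisfies $\hat y_j>g_j/2$ and $\|\hat y\|<3g_j/2$. Let $u=\min(1,\hat\ell_k\theta)$. By \eqref{eq:orth} and Lemma \ref{lem:key} with $\bar r=1$,
\[
\frac94g_j^2>\|\hat y\|^2=\int(1-r_k^2)\,d\mu\ge\int(1-e^{-\hat\ell_k\lambda})\,d\mu\ge\frac12\int\min(1,\hat\ell_k\lambda)\,d\mu\ge\frac{uZ}{2}.
\]
If $u=1$, this gives $Z<81g_j^2$. If $u<1$, then \eqref{eq:elem} and $w_j=1$ give $g_j/2<\hat y_j\le u|y_j|\le u\sqrt Z$. Together with $uZ<9g_j^2/2$, this gives $Z<81g_j^2$ again.

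It remains to bound the probability that $Z<0.081N$. The $y_i$ are independent Gaussian variables of variance one, so for $a>0$,
\[
\EE e^{-aZ}\le\prod_i(1+2aw_i)^{-1/2}\le(2aN)^{-1/2}.
\]
With $a=1/(0.162N)$ we get $\PP(Z<0.081N)\le\sqrt{0.081\,e}<1/2$.\qed

\section{Random design}\label{s:proofrandom}

\subsection{Notation}

We may assume that $\EE Y_0^2=1$ and, after restricting to the range of $\Gamma$, that $\Gamma$ is invertible. The letter $C$ denotes numerical constants that may change from line to line. Write $\|v\|_H=\|H^{1/2}v\|$ and $\hat\Risk(v)=\|Y-Xv\|^2/n$. For $t\in(0,\infty]$, let $H_t=\Gamma+I_p/t$, $\hat H_t=\Sigma+I_p/t$ and
\[
\eta(t)=\max\Big(\big\|H_t^{-1/2}(\Sigma-\Gamma)H_t^{-1/2}\big\|,\ \|\hat\sigma-\gamma\|_{H_t^{-1}}\Big).
\]
The function $\eta$ is nondecreasing. We have $\|\gamma\|_{H_t^{-1}}^2\le\gamma^T\Gamma^{-1}\gamma\le1$, and
\begin{equation}\label{eq:equiv}
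\tfrac12H_t\preceq\hat H_t\preceq\tfrac32H_t\qquad\text{if }\eta(t)\le\tfrac12 .
\end{equation}

Define the measure $\mu^\star$ by $\int h\,d\mu^\star=\gamma^T\Gamma^{-1}h(\Gamma)\gamma$. If $f(\lambda)=1-\lambda\phi(\lambda)$, then
\begin{equation}\label{eq:filters}
\Risk(\phi(\Gamma)\gamma)=\min\Risk+\int f^2d\mu^\star,\qquad
\hat\Risk(\phi(\Sigma)\hat\sigma)=c_Y+\int f^2d\mu .
\end{equation}
Fix $K$ and write $\ell=\ell_K^\star$. By Section \ref{s:poly} applied to $\mu^\star$, the function $f$ that corresponds to $\beta_K^\star$ is a polynomial $\bar r\in\mathcal P(\ell)$.

\subsection{Preliminary and technical results}

The first lemma shows that the damped polynomial $\bar r(\lambda)e^{-a\lambda}$ defines a stable linear estimator, uniformly in the degree of $\bar r$. It rests on a contour integral, a standard device for analytic spectral filters \citep[see for instance][]{LGSL24}.

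\begin{lemma}\label{lem:stable}
Let $a>0$ with $a\ge2\ell$, and let $\phi_a(\lambda)=(1-\bar r(\lambda)e^{-a\lambda})/\lambda$. If $\eta(a)\le1/2$, then
\[
\|\phi_a(\Gamma)\gamma\|_{H_a}\le C,\qquad\|\phi_a(\Sigma)\hat\sigma-\phi_a(\Gamma)\gamma\|_{H_a}\le C\eta(a).
\]
\end{lemma}

\begin{proof}
Multiplying the covariates by $\sqrt a$, we may assume $a=1$ and $\ell\le1/2$. Write $H=H_1$ and $\hat H=\hat H_1$. Consider the sector of points $\zeta=-\frac12+ue^{\mathrm i\vartheta}$ with $u\ge0$ and $|\vartheta|\le\pi/4$. On it, \eqref{eq:elem} gives
\[
|\bar r(\zeta)e^{-\zeta}|\le e^{|\zeta|/2-\operatorname{Re}\zeta}\le e^{3/4-u/5}.
\]
The function
\[
\psi(\zeta)=\phi_1(\zeta)-\frac1{1+\zeta}=\frac1{\zeta(1+\zeta)}-\frac{\bar r(\zeta)e^{-\zeta}}{\zeta}
\]
is analytic near the sector, since $\phi_1$ is entire, and it is $O(|\zeta|^{-2})$ at infinity there. On the boundary, $|\zeta|$ and $|1+\zeta|$ are at least $(1+u)/C$. So the integral of $|\psi|$ along the boundary is at most $C$. Cauchy's formula therefore gives
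\[
\phi_1(\lambda)=\int\frac{d\chi(\zeta)}{\lambda-\zeta},\qquad\lambda\ge0,
\]
where $\chi$ is a complex measure of total variation at most $C$, carried by the boundary and the point $-1$.

Each such $\zeta$ satisfies $|\lambda-\zeta|\ge(1+\lambda)/3$ for all $\lambda\ge0$. Hence $b_\zeta=(\Gamma-\zeta I_p)^{-1}\gamma$ has $\|b_\zeta\|_H\le3\|\gamma\|_{H^{-1}}\le3$. Moreover,
\[
(\Sigma-\zeta I_p)^{-1}\hat\sigma-b_\zeta=(\Sigma-\zeta I_p)^{-1}\big[\hat\sigma-\gamma-(\Sigma-\Gamma)b_\zeta\big].
\]
The bracket has $H^{-1}$-norm at most $4\eta(1)$, and $\|(\Sigma-\zeta I_p)^{-1}v\|_{\hat H}\le3\|v\|_{\hat H^{-1}}$ for all $v$. By \eqref{eq:equiv}, the left-hand side has $H$-norm at most $24\eta(1)$. Integrating against $\chi$ proves both claims.
\end{proof}

The second lemma shows that if PLS fits about as well as a linear estimator, then the two are close.

\begin{lemma}\label{lem:close}
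Let $t>0$ with $t\ge\hat\ell$. Let $f(\lambda)=1-\lambda\phi(\lambda)$ satisfy $1-t\lambda/2\le f(\lambda)\le1$ for $0\le t\lambda\le1$, and put $\tilde\beta=\phi(\Sigma)\hat\sigma$. If $\hat\Risk(\hat\beta)\le\hat\Risk(\tilde\beta)+\Delta$, then
\[
\|\hat\beta-\tilde\beta\|_{\hat H_t}^2\le96E+4\Delta,\qquad\text{where }E=\|\hat\sigma-\Sigma\tilde\beta\|^2_{\hat H_t^{-1}}.
\]
\end{lemma}

\begin{proof}
With $z=t\lambda$,
\[
\|\hat\beta-\tilde\beta\|_{\hat H_t}^2=\int\Big(1+\frac1z\Big)(f-\hat r)^2d\mu,\qquad E=\int\frac{z}{1+z}f^2d\mu .
\]
Thus $\int_{z\le1}z\,d\mu\le8E$ and $\int_{z>1}f^2d\mu\le2E$. For $z\le1$, both $f$ and $\hat r$ lie in $[1-z,1]$. This range contributes at most $\int_{z\le1}2z\,d\mu\le16E$ to the first integral. It also satisfies $f^2-\hat r^2\le2z$, so the hypothesis gives
\[
\int_{z>1}\hat r^2d\mu\le\Delta+\int_{z>1}f^2d\mu+\int_{z\le1}(f^2-\hat r^2)\,d\mu\le\Delta+18E.
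\]
The range $z>1$ therefore contributes at most $4\int_{z>1}(f^2+\hat r^2)\,d\mu\le80E+4\Delta$.
\end{proof}

We can now prove a deterministic counterpart of \eqref{eq:final}.

\begin{proposition}\label{prop:det}
There are numerical constants $\eta_0\in(0,1/2]$ and $C_1$ with the following property. Let $t_0=8\ell$ and $t=\max(t_0,\hat\ell)$. If $t>0$ and $\eta(t)\le\eta_0$, then
\[
\Risk(\hat\beta)\le\Risk(\beta_K^\star)+2\pen(t_0)+C_1\eta(t)^2-\tfrac12\pen(t).
\]
\end{proposition}

\begin{proof}
Write $H=H_t$, $\eta=\eta(t)$ and $z=t\lambda$. Define
\[
f(\lambda)=\bar r(\lambda)\,e^{-2\ell\lambda}\,\frac{3+e^{-z/4}}{4},\qquad
\phi(\lambda)=\frac{1-f(\lambda)}{\lambda},\qquad
\tilde\beta=\phi(\Sigma)\hat\sigma,\qquad\beta^\circ=\phi(\Gamma)\gamma .
\]

\emph{Step 1: $\hat\beta$ fits nearly as well as $\tilde\beta$.} We have $t-6\ell\ge t/4$, and $(1+u)/2\le((3+u)/4)^2$ for all $u$. Hence $(\Phi_t+\Phi_{t_0})/2\le f^2$. Averaging \eqref{eq:I} and \eqref{eq:II} and using \eqref{eq:filters}, we get
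\begin{equation}\label{eq:step1}
\hat\Risk(\hat\beta)\le\hat\Risk(\tilde\beta)+\Delta,\qquad\Delta=\tfrac32\pen(t_0)-\tfrac12\pen(t).
\end{equation}

\emph{Step 2: $\beta^\circ$ improves on $\beta_K^\star$.} Let $T=\|\gamma-\Gamma\beta^\circ\|_{H^{-1}}$, so that $T^2=\int\frac z{1+z}f^2d\mu^\star$. With $h=(3+e^{-z/4})/4$,
\[
\bar r^2-f^2\ge(h^{-2}-1)f^2\ge2(1-h)f^2=\frac{1-e^{-z/4}}{2}f^2\ge\frac{z}{8(1+z)}f^2 .
\]
By \eqref{eq:filters},
\begin{equation}\label{eq:step2}
\Risk(\beta^\circ)\le\Risk(\beta_K^\star)-T^2/8 .
\end{equation}

\emph{Step 3: $\tilde\beta$ and $\hat\beta$ are close to $\beta^\circ$.} We have $\phi=\frac34\phi_{2\ell}+\frac14\phi_{2\ell+t/4}$, where the first term is zero if $\ell=0$. Both indices are at most $t$, and for $a\le t$ we have $H\preceq H_a$ and $\eta(a)\le\eta$. Lemma \ref{lem:stable} thus gives
\[
\|\beta^\circ\|_H\le C,\qquad\|\tilde\beta-\beta^\circ\|_H\le C\eta .
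\]
Let $e=(\hat\sigma-\gamma)-(\Sigma-\Gamma)\beta^\circ$. Then $\|e\|_{H^{-1}}\le C\eta$, and so $\|\hat\sigma-\Sigma\beta^\circ\|_{H^{-1}}\le T+C\eta$. Expanding $\hat\Risk$ around $\beta^\circ$ and using \eqref{eq:equiv}, we obtain
\begin{equation}\label{eq:step3}
\hat\Risk(\tilde\beta)-\hat\Risk(\beta^\circ)\le C\eta(T+\eta),\qquad
\|\hat\sigma-\Sigma\tilde\beta\|_{\hat H_t^{-1}}\le C(T+\eta).
\end{equation}
For $z\le1$, \eqref{eq:elem} gives $1\ge f\ge(1-z/8)(1-z/4)(1-z/16)\ge1-z/2$. Lemma \ref{lem:close} applies, and shows that $v=\hat\beta-\beta^\circ$ satisfies
\[
\|v\|_H\le CU,\qquad\text{where }U^2=T^2+\eta^2+\pen(t_0).
\]

\emph{Step 4: from the empirical risk to the risk.} Expanding both risks around $\beta^\circ$,
\[
\Risk(\hat\beta)-\Risk(\beta^\circ)=\hat\Risk(\hat\beta)-\hat\Risk(\beta^\circ)+v^T(\Gamma-\Sigma)v+2e^Tv .
\]
By \eqref{eq:step1} and \eqref{eq:step3}, this is at most $\Delta+C\eta U^2+C\eta U$. If $\eta_0$ is small enough, then $C\eta U^2\le U^2/16$. Also $C\eta U\le U^2/16+4C^2\eta^2$. Adding \eqref{eq:step2} cancels the term $T^2/8$ contained in $U^2/8$, and the result follows.
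\end{proof}

\subsection{Proof of Theorem \ref{th:random}}

We use two concentration inequalities.
\begin{itemize}
\item \citet[Theorem 9]{KL17}. Let $Z$ be a centered random vector with covariance $S$, whose linear forms satisfy the bound of Assumption S. Let $\hat S$ be the empirical second moment matrix of $n$ independent copies. For $u\ge1$, with probability at least $1-e^{-u}$,
\[
\|\hat S-S\|\le C_\kappa\|S\|\max(\sqrt q,\,q),\qquad q=\frac{\Tr(S)/\|S\|+u}{n}.
\]
Centering is not needed, since multiplying $Z$ by an independent random sign changes neither second moment matrix.
\item Bernstein's inequality \citep[Section 2.8]{V18}. Let $V\ge0$ have sub-exponential norm $\|V\|_{\psi_1}\le\kappa^2\EE V$. The average of $n$ independent copies lies in $[\EE V/2,\,2\EE V]$ with probability at least $1-2e^{-c_\kappa n}$.
\end{itemize}

\emph{The good event.} Let $x=\ln(4/\delta)>1$ and $\nu(t)=\Tr(\Gamma H_t^{-1})$, with $\nu(0)=0$. The function $\nu$ increases continuously from $0$ to $p$, and $\nu\le N^\star$. For $j=1,\dots,p$, define $t_j\in(0,\infty]$ by $\nu(t_j)=j$.

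The vector $Z=(H_{t_j}^{-1/2}X_0,\,Y_0)$ has $1\le\|S\|\le2$ and $\Tr(S)=j+1$, and $\eta(t_j)\le\|\hat S-S\|$. Apply the first inequality to it with $u=x+j$. Apply the second to $Y_0^2$ and to $\|H_{t_j}^{-1/2}X_0\|^2$, which is a sum of squares of linear forms. We obtain constants $c,C_2>0$, depending only on $\kappa$, such that the following holds when $x\le cn/4$. With probability at least $1-e^{-x}(2+3\sum_{j\ge1}e^{-j})\ge1-\delta$, we have $\frac12\le\|Y\|^2/n\le2$ and
\[
\eta(t_j)^2\le C_2\frac{j+x}{n}\le\eta_0^2,\qquad\frac j2\le\Tr(\Sigma H_{t_j}^{-1})\le2j
\]
for all $j\le p$ with $j+x\le cn$. We work on this event, which does not depend on $K$, and we set $A_\kappa=\max(13/c,\,12C_1C_2)$. The hypothesis $n\ge A_\kappa x$ ensures $x\le cn/4$.

\emph{Size of the penalty.} Call $t$ admissible if $\nu(t)+2x\le cn$. For admissible $t>0$, monotonicity between consecutive $t_j$ gives
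\[
\eta(t)^2\le\min\Big(\eta_0^2,\ C_2\frac{\nu(t)+2x}{n}\Big),\qquad
\frac{\nu(t)-1}{2}\le\Tr(\Sigma H_t^{-1})\le2(\nu(t)+1).
\]
Now $N(t)$ lies between $\Tr(\Sigma\hat H_t^{-1})$ and twice this trace. By \eqref{eq:equiv}, $(\nu(t)-1)/3\le N(t)\le8(\nu(t)+1)$. Consequently, for all admissible $t\ge0$,
\begin{equation}\label{eq:pensize}
\frac A6\,\frac{\nu(t)+2x}{n}\le\pen(t)\le18A\,\frac{\nu(t)+x}{n}.
\end{equation}
In particular, $\pen(t)\ge2C_1\eta(t)^2$ for admissible $t>0$.

\emph{The value $\hat\ell$ is admissible.} Comparing $\hat k$ with $k=0$ in \eqref{eq:rule} gives $\pen(\hat\ell)-\pen(0)\le\|Y\|^2/n$, that is, $N(\hat\ell)\le n/A$. If $\hat\ell$ were not admissible, some $t<\hat\ell$ would satisfy $\nu(t)+2x=cn$. Then
\[
N(\hat\ell)\ge N(t)\ge\frac{cn-3x}{3}\ge\frac{cn}{12}>\frac nA,
\]
a contradiction.

\emph{End of the proof.} Suppose first that $8\ell$ is admissible. Then so is $t=\max(8\ell,\hat\ell)$. If $t=0$, then $\hat\beta=\beta_K^\star=0$. Otherwise Proposition \ref{prop:det} applies. In both cases, \eqref{eq:pensize} and $\nu(8\ell)\le8N^\star(\ell)$ give
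\[
\Risk(\hat\beta)\le\Risk(\beta_K^\star)+2\pen(8\ell)\le\Risk(\beta_K^\star)+36A\,\frac{8N^\star(\ell)+x}{n}.
\]
This case includes $K=0$, so we always have $\Risk(\hat\beta)\le1+36Ax/n$.

If $8\ell$ is not admissible, then $cn<8N^\star(\ell)+2x$, and hence $1\le A(N^\star(\ell)+x)/n$. The bound for $K=0$ then gives $\Risk(\hat\beta)\le37A(N^\star(\ell)+x)/n$. So the inequality of Theorem \ref{th:random} holds for every $K$.\qed

\end{document}
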